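# On Exact Error Bounds for SIP Problems with Immobile Points in a One-Dimensional Index Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far an almost feasible point of a Semi-Infinite Programming (SIP) problem can lie from the feasible set when the Slater condition fails. The index set is one-dimensional, the constraint function is smooth, and the immobile points are interior and have finite immobility orders.

For every linear problem of this class, the relaxed feasible sets converge to an explicit limit after a rescaling by rational powers of the tolerance. The powers are computed by linear programming from the derivatives at the immobile points. They give the exact Hölder exponent at relative interior points of the feasible set.

We also find the best exponents that hold on bounded sets for given immobility orders: for the residual and the discretization error in linear problems, and for the residual when the constraints are convex polynomials in the decision variable. In the linear case, one immobile point of order $q$ gives the exponent $1/(q+1)$, whereas two such points give an exponent of order $3^{-q/2}$.

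**Key words:** Semi-Infinite Programming (SIP), the Slater condition, immobility order, Hölder error bound, discretization, Newton polygon

## 1 Introduction

Kostyukova, Tchemisova and Yermalinskaya [4, 5] describe the failure of the Slater condition in convex SIP by immobile points and immobility orders. They show that optimality can be tested in a finite Nonlinear Programming (NLP) problem, whose equality constraints are derivatives of the constraint function at the immobile points. In [4] they name numerical methods as an intended application.

A numerical method, however, satisfies the constraints only up to a tolerance $\varepsilon$, or only on a grid of mesh $h$. We determine the resulting error in the setting of [4]. Let the immobility orders be $q_1,\dots,q_p$, and put $m_j=q_j+1$ and $M=\sum m_j$.

1. For a linear problem, the equality constraints of the NLP problem determine the exact order in $\varepsilon$ to which each of them can be violated. These orders form the unique fixed point of an explicit map. If the equality constraints are given with rational coefficients, the fixed point is found in polynomial time (Theorems 3.1 and 3.2). When the optimal set is nonempty, bounded and has finite immobility orders, we also obtain the leading term of the optimal value of the relaxed problem (Corollary 3.1).

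2. For a linear problem, the distance to the feasible set is $O(\varepsilon^{1/\Lambda})$, respectively $O(h^{1/\Lambda'})$, on bounded sets. The integers $\Lambda$ and $\Lambda'$ depend only on $m_1,\dots,m_p$, and both are best possible for every choice of these numbers (Theorem 4.1). If $p=1$, then $\Lambda=m_1$ and $\Lambda'=1$. If $p\ge2$ and the orders are equal, both grow exponentially, and we find the exact rate (Proposition 4.1).

3. If the constraints are convex polynomials of degree at most $D$ in the decision variable, with $D\ge2$ even, the best exponent for the residual is $D^{-M/2}$ (Theorem 4.2).

Error bounds without the Slater condition are known for finite systems of convex quadratic [2, 16] and convex polynomial [17] inequalities, and for conic systems [9, 14]. The paper [2] finds the exact order for individual systems of elliptic quadratic inequalities. For polynomial SIP problems, explicit exponents are given in [8]; they decay exponentially with the number of variables. General criteria for Hölder error bounds in convex SIP are studied in [7], and discretization rates under a constraint qualification in [13]. Exponents governed by an order of contact also occur in the theory of strong uniqueness of best approximations, see [6]. To our knowledge, neither the exponents of individual SIP problems nor their sharp dependence on the immobility orders have been determined before.

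Several of our tools have precedents. Positivity is deduced from the edges of a Newton polygon as in Viro's method [15]. Anisotropic rescaling of convex functions of finite type appears in [12], and monotone maps on orders of magnitude are applied to nonarchimedean semidefinite programs in [1]. When all steps have length two, recursion (4.1) has the form of the recursion of Pataki and Touzov [10]. The proof of Theorem 4.2 follows the stepwise reduction scheme of [14, 16, 17].

Section 2 contains the assumptions and two lemmas. Individual linear problems are treated in section 3, and the worst case for given immobility orders in section 4. Section 5 discusses the scope of the results.

## 2 SIP problems with immobile points

### 2.1 Statement of the problem and basic notions

We consider the problem
$$c(x)\longrightarrow\min,\qquad\text{s.t. } f(x,t)\le0,\quad t\in T. \tag{2.1}$$
Here $x\in\mathbb R^n$, the set $T\subset\mathbb R$ is a finite union of disjoint compact intervals of positive length, and $f$ is of class $C^\infty$ and convex w.r.t. $x$. We call the problem *linear* if $c$ and $f$ are affine w.r.t. $x$. Put
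$$g=-f,\qquad r(x)=\max\{0,\max_{t\in T}f(x,t)\},\qquad X_\varepsilon=\{x:\ r(x)\le\varepsilon\},\qquad X=X_0 .$$

**Definition 2.1** ([4]) *The immobility order $q(t)\ge-1$ of $t\in T$ is the supremum of the integers $q$ such that $\partial_t^kf(x,t)=0$ for all $x\in X$ and $0\le k\le q$. The point $t$ is immobile if $q(t)\ge0$.*

The following assumption is in force throughout.

**Assumption 2.1** *The set $X$ is nonempty, all immobility orders are finite, and no endpoint of $T$ is immobile.*

We place the origin in the relative interior $\operatorname{ri}X$. For $x\in X$ we then have $-\delta x\in X$ with some $\delta>0$, and concavity gives
$$g(0,t)\ge\tfrac{\delta}{1+\delta}\,g(x,t)\ge0 .$$
Hence the immobile points are the zeros of $g(0,\cdot)$, and the multiplicity of a zero $t$ is $q(t)+1$. So there are finitely many immobile points $t_1,\dots,t_p$, the numbers $m_j=q(t_j)+1$ are even, and
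$$g(0,t)\asymp\omega(t):=\prod_{j}(t-t_j)^{m_j}.$$
The sign $\asymp$ means that each side is at most a constant multiple of the other. The case $p=0$ is the Slater condition. Unless stated otherwise, $p\ge1$.

Denote
$$a_{jk}(x)=\frac{\partial_t^kg(x,t_j)}{k!},\qquad E=\{(j,k):\ 0\le k<m_j\},\qquad M=|E|,\qquad m=\max_jm_j .$$
The equations $a_e(x)=0$, $e\in E$, are the equality constraints of the NLP problem of [4].

**Remark 2.1** Immobile endpoints and single constraints can be brought into this form without changing $r(x)$. An interval $[\alpha-\beta,\alpha+\beta]$ can be parametrized as $t=\alpha+\beta\cos\vartheta$, $\vartheta\in[\vartheta_0,\vartheta_0+2\pi]$, where $\vartheta_0$ corresponds to a point that is not immobile. A constraint $\varphi(x)\le0$ can be written as $\varphi(x)-\vartheta^2\le0$, $\vartheta\in[-1,1]$, on a new interval.

Below, $B\subset\mathbb R^n$ is a bounded set, and $C$ denotes positive constants that depend only on the problem and on $B$. Fix $s_0>0$ such that the intervals $[t_j-2s_0,t_j+2s_0]$ are disjoint and lie in $T$. By Taylor's formula, there is a constant $\kappa$, larger than $2|a_e(x)|+2r(x)$ for all $e\in E$ and $x\in B$, such that the polynomials
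$$\Pi_j(s)=\sum_{k<m_j}a_{jk}(x)s^k+\kappa s^{m_j},\qquad x\in B,$$
satisfy
$$\Pi_j(s)\ge g(x,t_j+s)\ \text{ for }|s|\le s_0,\qquad \Pi_j(s)\ge0\ \text{ for }|s|\ge s_0. \tag{2.2}$$
In particular, $\Pi_j+r(x)\ge0$ on $\mathbb R$.

### 2.2 Two lemmas on nonnegative functions

For $P(s)=\sum_{k=0}^{m}b_ks^k$ with $m$ even, put $b_k^+=\max\{b_k,0\}$ and $P^+(\sigma)=\max_{i\text{ even}}b_i^+\sigma^i$.

**Lemma 2.1** *The following statements hold with $C$ depending only on $m$.*

*(a) If $P\ge0$ on $[-\sigma,\sigma]$, then $|b_k|\sigma^k\le CP^+(\sigma)$ for all $k$.*

*(b) Let $P\ge0$ on $\mathbb R$ and $0<k<m$. If $k$ is odd or $b_k<0$, then there are even $i<k<l\le m$ such that*
$$|b_k|\le C(b_i^+)^\theta(b_l^+)^{1-\theta},\qquad\theta=\frac{l-k}{l-i}.$$

**Proof.** For $|s|\le\sigma$ we have $0\le P(s)\le P(s)+P(-s)\le(m+2)P^+(\sigma)$. Statement (a) follows by applying the equivalence of norms to $s\mapsto P(\sigma s)$ on $[-1,1]$.

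In (b) we may assume $b_k\ne0$. By (a), for all $\sigma>0$,
$$|b_k|\le C\max\Big\{\max_{i<k}b_i^+\sigma^{i-k},\ \max_{l>k}b_l^+\sigma^{l-k}\Big\},$$
where $i$ and $l$ are even. Letting $\sigma\to0$ and $\sigma\to\infty$ shows that neither inner maximum vanishes identically. Hence the two are equal for some $\sigma$. If they are attained there at $i$ and $l$, their common value is $(b_i^+)^\theta(b_l^+)^{1-\theta}$. ■

**Lemma 2.2** *Let $G\in C^2[-s_0,s_0]$ satisfy $|G|,|G''|\le A$, and let $0\le R\le A$. If*
$$R^2+bs+s^2G(s)\ge0\quad\text{for }|s|\le s_0, \tag{2.3}$$
*then $|b|\le CR$ and $G\ge-CR$, with $C$ depending only on $A$ and $s_0$.*

**Proof.** It suffices to treat $R>0$. The points $s=\pm s_0R/A$ give $|b|\le CR$.

Suppose that $\min G=G(s_1)=-\delta<0$. If $|s_1|\ge s_0/2$, then (2.3) at $s_1$ gives $\delta\le CR$. Otherwise $G'(s_1)=0$, and therefore $G(s)\le-\delta+A(s-s_1)^2/2$.

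Move from $s_1$ away from the origin by $\alpha\sqrt\delta$, where $\alpha=\min\{1,s_0/2\}/\sqrt A$. We reach a point $s_2$ such that, with $\sigma=|s_2|$,
$$\alpha\sqrt\delta\le\sigma\le s_0,\qquad G(s_2)\le-\delta/2,\qquad G\le2A\sigma^2\ \text{ on }[-\sigma,\sigma].$$
If $\sigma^2\le R$, then $\delta\le R/\alpha^2$. If $\sigma^2>R$, then (2.3) at $s=\pm R/\sigma$ gives $|b|\le(1+2A)R\sigma$. Now (2.3) at $s_2$ yields
$$\delta\sigma^2/2\le R^2+|b|\sigma\le(2+2A)R\sigma^2.\qquad ■$$

## 3 Exact exponents of a linear problem

In this section the problem is linear, so the $a_e$, $e\in E$, are linear forms. Let $L$ be their common null space.

### 3.1 A consequence of immobility

**Lemma 3.1** *Let $w\in\mathbb R^n$. Suppose that for each $j$ the first nonzero number among $a_{j0}(w),\dots,a_{j,m_j-1}(w)$, if there is one, is positive and has an even index. Then $w\in L$. Moreover, $L=\operatorname{span}X$.*

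**Proof.** Near $t_j$, the function $g(w,t)-g(0,t)$ is either nonnegative or $O(|t-t_j|^{m_j})$. So it is bounded below on $T$ by a negative multiple of $g(0,t)$. Thus $\delta w\in X\subset L$ for small $\delta>0$. This applies in particular to every $w\in L$. ■

### 3.2 An algorithm for the exponents

We extend every vector $\gamma\in[0,1]^E$ by $\gamma_{jm_j}=0$. A *chord* over $e=(j,k)\in E$, $k>0$, is a pair of even numbers $i,l$ with $0\le i<k<l\le m_j$. For a given chord and an array $y$, we write
$$\langle y\rangle=\theta y_{ji}+(1-\theta)y_{jl},\qquad\theta=\frac{l-k}{l-i}.$$
Let $\tau_e(\gamma)$ be the minimum of $\langle\gamma\rangle$ over the chords over $e$, and put $\tau_{j0}(\gamma)=1$. If $(i,l)$ is a chord over $e$, then so is $(i,m_j)$. Hence every chord over $e$ satisfies
$$\theta\ge1/m,\qquad\tau_e(\gamma)\le(1-1/m)\,\gamma_{ji}. \tag{3.1}$$

The *sign condition* at $e=(j,k)$ is $a_e(x)=0$ for odd $k$, and $a_e(x)\ge0$ for even $k$. For $\nu\in[0,1]$ define the polyhedral cone
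$$K_\nu(\gamma)=\{x:\ \text{the sign condition holds at every }e\in E\text{ with }\tau_e(\gamma)>\nu\}.$$
These cones increase with $\nu$, and $K_1(\gamma)=\mathbb R^n$. Put
$$\Phi_e(\gamma)=\min\{\nu\in[0,1]:\ a_e\text{ does not vanish identically on }K_\nu(\gamma)\},$$
with $\Phi_e(\gamma)=1$ if $a_e\equiv0$. Each $\Phi_e(\gamma)$ equals $0$ or one of the numbers $\tau_{e'}(\gamma)$. Thus $\Phi(\gamma)$ is found by solving $O(M^2)$ linear feasibility problems.

*Initialization.* Set $\gamma^{(0)}=(1,\dots,1)$.

*General iteration.* Set $\gamma^{(N+1)}=\Phi(\gamma^{(N)})$.

*Termination.* At $N=\lceil24m^3M\log(2m)\rceil$, round each component to the nearest fraction with denominator at most $(2m)^M$.

**Theorem 3.1** *The map $\Phi$ has exactly one fixed point $\gamma$. Its components are positive rational numbers, and the algorithm returns it. If the forms $a_e$ are given with rational coefficients, the algorithm runs in polynomial time.*

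**Proof.** *Existence.* Let $\varphi$ be nondecreasing with $\varphi(\nu)\ge\nu$. Then, componentwise,
$$\tau(\gamma')\le\varphi(\tau(\gamma))\quad\Longrightarrow\quad\Phi(\gamma')\le\varphi(\Phi(\gamma)), \tag{3.2}$$
because $K_\nu(\gamma)\subset K_{\varphi(\nu)}(\gamma')$ whenever $\varphi(\nu)<1$. The choice $\varphi(\nu)=\nu+\delta$, $\delta\ge0$, shows that $\Phi$ is monotone and continuous. So the sequence $\gamma^{(N)}$ decreases to a fixed point and stays above every fixed point.

*Positivity.* Let $\gamma$ be any fixed point. Let $N_j$ be the lower convex envelope of the points $(i,\gamma_{ji})$, $i=0,2,\dots,m_j$. We call it the *Newton polygon* at $t_j$. Its vertices are $0$, $m_j$, and the even $k\in(0,m_j)$ with $\gamma_{jk}<\tau_{jk}(\gamma)$.

For odd $k$, the form $a_{jk}$ vanishes on $K_\nu(\gamma)$ when $\nu<\tau_{jk}(\gamma)=N_j(k)$. Hence
$$\gamma_{jk}\ge N_j(k),\qquad0\le k\le m_j. \tag{3.3}$$
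For $\nu<1$ choose $w^\nu\in\operatorname{ri}K_\nu(\gamma)$. Then, for $e\in E$,
$$a_e(w^\nu)=0\ \text{ if }\gamma_e>\nu,\qquad a_e(w^\nu)>0\ \text{ if }\gamma_e=\nu\text{ and }e\text{ is a vertex}. \tag{3.4}$$
Indeed, in the second case $\tau_e(\gamma)>\nu$, so $a_e$ is nonnegative on $K_\nu(\gamma)$, and it is not identically zero there.

For each $j$, the least $k$ with $\gamma_{jk}=0$ is a vertex, by (3.3). By (3.4), Lemma 3.1 applies to $w^0$. It shows that this $k$ equals $m_j$. Therefore
$$\gamma_*:=\min_{e\in E}\gamma_e>0,$$
and each $N_j$ is strictly decreasing.

*Uniqueness.* Suppose that $\gamma'\le\gamma+\delta\sqrt\gamma$. For $e=(j,k)$ with $k>0$, take a chord with $\langle\gamma\rangle=\tau:=\tau_e(\gamma)$. By (3.1),
$$2-2\big\langle\sqrt{\gamma/\tau}\big\rangle=\big\langle(\sqrt{\gamma/\tau}-1)^2\big\rangle\ge\frac1m\Big((1-1/m)^{-1/2}-1\Big)^2\ge\frac1{4m^3}.$$
Put $\beta=1-1/(8m^3)$. We obtain
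$$\tau_e(\gamma')\le\tau+\delta\langle\sqrt\gamma\rangle\le\tau+\beta\delta\sqrt\tau .$$
For $k=0$ the resulting bound is trivial. By (3.2), $\Phi(\gamma')\le\gamma+\beta\delta\sqrt\gamma$. Starting from $\delta=\gamma_*^{-1/2}$, we get
$$0\le\gamma^{(N)}_e-\gamma_e\le\beta^N\gamma_*^{-1/2}. \tag{3.5}$$
So every fixed point is the limit of the iterates.

*Rationality.* Every value $\nu\in(0,1)$ taken by $\gamma$ equals some $\tau_{jk}(\gamma)$ with $k>0$. For a minimizing chord,
$$(l-i)\nu=(l-k)\gamma_{ji}+(k-i)\gamma_{jl},\qquad\gamma_{jl}<\nu<\gamma_{ji},$$
where the inequalities follow from (3.1). Taking one such equation for each value gives a square integer system for these values.

This system is nonsingular. In a solution of the homogeneous system, a positive maximum would pass from the value $\nu$ to the larger value $\gamma_{ji}$. It would finally reach the value $1$, where the solution is zero.

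The rows have $\ell^1$-norm at most $2m$. By Cramer's rule, the denominators of $\gamma$ are at most $(2m)^M$, and so $\gamma_*\ge(2m)^{-M}$. At termination, the error in (3.5) is less than $\frac12(2m)^{-2M}$. Hence the rounding, which can be done by continued fractions, returns $\gamma$.

Finally, $(m!)^N\gamma^{(N)}$ is an integer vector, so the iterates have polynomial size. The last assertion follows from the polynomial solvability of linear programs. ■

From now on, $\gamma$ denotes this fixed point. It depends only on the set of sign vectors $(\operatorname{sign}a_e(x))_{e\in E}$, $x\in\mathbb R^n$.

### 3.3 The limit of the relaxed feasible sets

Let $\nu$ run over $0$, $1$ and the values of $\gamma$. The subspaces
$$V_\nu=\{x:\ a_e(x)=0\text{ whenever }\gamma_e>\nu\}$$
increase from $V_0=L$ to $V_1=\mathbb R^n$. Put $U_0=L$. For $\nu>0$, let $U_\nu$ be the orthogonal complement in $V_\nu$ of the preceding subspace. For $z=\sum z_\nu$ with $z_\nu\in U_\nu$, define
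$$D_\varepsilon z=\sum_\nu\varepsilon^\nu z_\nu .$$

For $0\le k\le m_j$ put $\hat a_{jk}(z)=a_{jk}(z_{\gamma_{jk}})$, adding $1$ if $k=0$ and $\gamma_{j0}=1$. To each edge $\Gamma$ of each polygon $N_j$ we attach the polynomial
$$P_\Gamma(z,s)=\sum_{k:\ (k,\gamma_{jk})\in\Gamma}\hat a_{jk}(z)s^k,$$
and we set
$$Z=\{z\in\mathbb R^n:\ z_0\in X,\ \ P_\Gamma(z,s)\ge0\text{ for all }\Gamma\text{ and all }s\in\mathbb R\}.$$

**Theorem 3.2** *Let problem (2.1) be linear and satisfy Assumption 2.1.*

*(i) For $0<\varepsilon\le1$, $x\in X_\varepsilon\cap B$ and $e\in E$, we have $|a_e(x)|\le C\varepsilon^{\gamma_e}$.*

*(ii) The closed convex set $Z$ has interior points, and $D_\varepsilon^{-1}X_\varepsilon\to Z$ as $\varepsilon\to0$ in the sense of Painlevé and Kuratowski. If $X$ is bounded, then $Z$ is compact and the convergence holds in the Hausdorff metric.*

*(iii) If $B$ is a neighborhood of $0$ and $a_e\not\equiv0$, then $\sup_{X_\varepsilon\cap B}|a_e|\asymp\varepsilon^{\gamma_e}$ as $\varepsilon\to0$. If $L\ne\mathbb R^n$, then $\gamma_*$ is the largest $\alpha$ such that $\operatorname{dist}(x,X)\le Cr(x)^\alpha$ near $0\in\operatorname{ri}X$.*

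**Proof.** (i) Put $A_e=\varepsilon+|a_e(x)|$ for $e\in E$, put $A_{jm_j}=1$, and let $y_e=\log(A_e/\varepsilon^{\gamma_e})$. For a constant $H$ chosen below, let $e$ maximize $y_e+H\gamma_e^2$ over all these indices. It suffices to prove $y_e\le C$ for this $e$, and we may assume $e\in E$.

Since $\gamma_e=\Phi_e(\gamma)>0$, the form $a_e$ vanishes on the cone defined by the sign conditions at those $e'$ for which $\tau_{e'}(\gamma)\ge\gamma_e$. By Hoffman's theorem [3], the distance from $x$ to this cone is at most $C$ times the largest violation of these conditions. The same bound therefore holds for $|a_e(x)|$.

The violation at $e'=(j,0)$ is at most $\varepsilon$. The other violations are estimated by Lemma 2.1(b), applied to $\Pi_j+\varepsilon$. Hence either $A_e\le C\varepsilon$, and we are done, or
$$\log A_e\le C_1+\langle\log A\rangle$$
for a chord $(i,l)$ over some $e'=(j,k)$ with $\langle\gamma\rangle\ge\tau_{e'}(\gamma)\ge\gamma_e$. Here $C_1$ does not depend on $H$. In the second case, the choice of $e$ gives
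$$y_e\le C_1+\langle y\rangle\le C_1+y_e-H\big(\langle\gamma^2\rangle-\gamma_e^2\big).$$
By (3.1),
$$\langle\gamma^2\rangle-\gamma_e^2\ge\langle(\gamma-\gamma_e)^2\rangle\ge\theta(\gamma_{ji}-\gamma_e)^2\ge\gamma_*^2/m^3 .$$
So the second case is impossible if $H>C_1m^3/\gamma_*^2$.

(ii) For $e\in E$, the form $a_e$ vanishes on $U_\nu$ when $\nu<\gamma_e$. Hence, as $\varepsilon\to0$ and $s\to0$,
$$g(D_\varepsilon z,t_j+s)+\varepsilon=\sum_{k=0}^{m_j}\big(\hat a_{jk}(z)+o(1)\big)\varepsilon^{\gamma_{jk}}s^k, \tag{3.6}$$
uniformly for bounded $z$. Let an edge $\Gamma$ of $N_j$ have slope $-\xi<0$ and an end $i$. If $s/\varepsilon^\xi\to\bar s\in\mathbb R$, then by (3.3) the sum (3.6), divided by $\varepsilon^{\gamma_{ji}+\xi i}$, tends to $P_\Gamma(z,\bar s)$. Also $D_\varepsilon z\to z_0$. It follows that every limit of points of $D_\varepsilon^{-1}X_\varepsilon$, as $\varepsilon\to0$, belongs to $Z$.

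Let $Z^\circ$ be the set of all $z$ such that $z_0\in\operatorname{ri}X$, $\hat a_{jk}(z)>0$ at all vertices, and $P_\Gamma(z,s)>0$ for all $\Gamma$ and $s\ne0$. This set is open. To see that it is nonempty, take
$$z=\sum_{0<\nu<1}\exp\big(H(\nu^2-\nu)\big)\,(w^\nu)_\nu . \tag{3.7}$$
Then $\hat a_{jk}(z)=c_{jk}\exp\big(H(\gamma_{jk}^2-\gamma_{jk})\big)$, where $c_{jk}$ does not depend on $H$.

At every vertex $c_{jk}>0$. For $0<\gamma_{jk}<1$ this follows from (3.4). At the remaining vertices, either $k=m_j$ and $c_{jk}=a_{jm_j}(0)$, or $k=0$ and $c_{jk}=1$.

If $(k,\gamma_{jk})$ lies inside an edge with ends $i$ and $l$, strict convexity of $\nu^2$ gives
$$\hat a_{jk}(z)\big/\big(\hat a_{ji}(z)^\theta\,\hat a_{jl}(z)^{1-\theta}\big)\to0\qquad(H\to\infty).$$
Since $\hat a_{ji}^\theta\hat a_{jl}^{1-\theta}|s|^k\le\hat a_{ji}s^i+\hat a_{jl}s^l$, we have $z\in Z^\circ$ for large $H$. An open segment joining a point of $Z$ to a point of $Z^\circ$ lies in $Z^\circ$. Thus $Z^\circ$ is dense in $Z$.

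We now show that, for $z\in Z^\circ$, we have $D_\varepsilon z\in X_\varepsilon$ for all small $\varepsilon$. Otherwise $g(D_\varepsilon z,t)+\varepsilon<0$ along a sequence with $\varepsilon\to0$ and $t$ convergent. Since $z_0\in\operatorname{ri}X$, the limit of $t$ is some $t_j$. Put $s=t-t_j$. Pass to a subsequence on which $s/\varepsilon^\xi$ converges in $[-\infty,\infty]$ for every slope $-\xi$ of $N_j$.

If one of these limits is finite and nonzero, then (3.6) is eventually positive, because $P_\Gamma(z,\bar s)>0$. Otherwise there is a vertex $i$ such that the limits are infinite for the edges to its left and zero for the edges to its right. By (3.3), the term $k=i$ then dominates all other terms in (3.6), and it is positive. Both cases give a contradiction. This proves the convergence.

If $X$ is bounded, then so is $X_1$, because $r$ is convex. For $\nu>0$, the forms $a_e$ with $\gamma_e=\nu$ have no common zero in $U_\nu\setminus\{0\}$. By (i) and downward induction on $\nu$, the components $z_\nu$, $\nu>0$, of the points of $D_\varepsilon^{-1}X_\varepsilon$ are uniformly bounded. So is $z_0$, which is the projection of $D_\varepsilon z$ onto $L$. Compactness of $Z$ and Hausdorff convergence follow.

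(iii) If $a_e\not\equiv0$, then $a_e$ is not identically zero on $K_{\gamma_e}(\gamma)\subset V_{\gamma_e}$, hence not on $U_{\gamma_e}$. Perturbing (3.7), we find $z\in Z^\circ$ with $z_0=0$ and $a_e(z_{\gamma_e})\ne0$. The points $D_\varepsilon z$ give the lower bound. The last assertion follows because, near $0$,
$$\operatorname{dist}(x,X)=\operatorname{dist}(x,L)\asymp\max_{e\in E}|a_e(x)|.\qquad ■$$

### 3.4 The optimal value of the relaxed problem

Put $v(\varepsilon)=\inf\{c(x):x\in X_\varepsilon\}$. Suppose that the optimal set $X^0$ of (2.1) is nonempty and bounded. Suppose also that for every $t\in T$ there is $x\in X^0$ such that $f(x,\cdot)$ does not vanish to infinite order at $t$. The system
$$f(x,t)\le0,\ \ t\in T,\qquad c(x)+\eta-v(0)\le0,\qquad-\eta\le0 \tag{3.8}$$
has the feasible set $X^0\times\{0\}$. After the changes of Remark 2.1 it satisfies Assumption 2.1, and $\eta$ is one of its forms $a_{j0}$. Construct $\gamma$ and $Z$ for (3.8), and put $\alpha=\gamma_{j0}$.

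**Corollary 3.1** *For a linear problem satisfying these conditions,*
$$v(0)-v(\varepsilon)+\varepsilon=(C_0+o(1))\,\varepsilon^\alpha,\qquad C_0=\max_{z\in Z}a_{j0}(z_\alpha)>0 .$$
*The classical Karush–Kuhn–Tucker conditions hold at the optimal solutions if and only if $\alpha=1$.*

**Proof.** The left-hand side is the maximum of $\eta$ over the $\varepsilon$-relaxation of (3.8). So the formula follows from Theorem 3.2(ii). If $\alpha<1$, then $C_0>0$ because $\hat a_{j0}>0$ on $Z^\circ$. If $\alpha=1$, then $C_0\ge1$.

Since $v$ is convex, $\alpha=1$ if and only if $v(\varepsilon)\ge v(0)-\lambda\varepsilon$ for some $\lambda\ge0$ and all $\varepsilon\ge0$. This means that any $x^0\in X^0$ minimizes $c+\lambda r$. The subdifferential $\partial r(x^0)$ is the convex hull of $0$ and the active gradients $\nabla_xf(x^0,t)$, which gives the last assertion. ■

**Example 3.1.** Consider the constraints
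$$s^4+x_1s^3+x_2s^2+x_3s\ge0,\qquad s^2+x_2s+x_3\ge0,\qquad s\in[-1,1].$$
The lowest terms force $x_3=0$, then $x_2=0$, then $x_1=0$. So $X=\{0\}$, $m_1=4$ and $m_2=2$. Take
$$\gamma_{10}=1,\qquad\gamma_{11}=\gamma_{20}=\tfrac23,\qquad\gamma_{12}=\gamma_{21}=\tfrac13,\qquad\gamma_{13}=\tfrac16 .$$
Then $(\tau_{11},\tau_{12},\tau_{13},\tau_{21})=(\frac23,\frac12,\frac16,\frac13)$, and $\Phi(\gamma)=\gamma$. Hence $D_\varepsilon=\operatorname{diag}(\varepsilon^{1/6},\varepsilon^{1/3},\varepsilon^{2/3})$. In the standard coordinates,
$$Z=\{\zeta\in\mathbb R^3:\ \zeta_1^2\le4\zeta_2,\ \ \zeta_3^2\le4\zeta_2,\ \ \zeta_2^2\le4\zeta_3\}.$$
For $c(x)=-x_3$ this gives $v(\varepsilon)\sim-4\varepsilon^{2/3}$, and for $c(x)=-x_1$ it gives $v(\varepsilon)\sim-4\varepsilon^{1/6}$.

## 4 The worst case for given immobility orders

We now seek bounds that hold on all bounded sets, including near the relative boundary of $X$, with exponents depending only on $m_1,\dots,m_p$.

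### 4.1 The case of linear constraint function

**Definition 4.1** *A schedule is a sequence of steps $(j_1,\ell_1),\dots,(j_N,\ell_N)$, $N\ge1$, where $j_i\in\{1,\dots,p\}$, the lengths $\ell_i$ are positive and even, and $\sum_{i:\,j_i=j}\ell_i\le m_j$ for every $j$.*

Let $\pi(i)$ be the last index before $i$ with $j_{\pi(i)}=j_i$, and let $\pi(i)=-1$ if there is none. Define
$$\lambda_{-1}=0,\quad\lambda_0=1,\qquad d_i=\lambda_{i-1}-\lambda_{\pi(i)},\qquad\lambda_i=\lambda_{i-1}+(\ell_i-1)d_i . \tag{4.1}$$
Taking maxima over the finitely many schedules, put
$$\Lambda=\max\lambda_N,\qquad\Lambda'=\max d_N .$$
A *grid of mesh $h$* is a subset of $T$ that meets every closed subinterval of $T$ of length $h$.

**Theorem 4.1** *Let problem (2.1) be linear and satisfy Assumption 2.1, and let $B$ be bounded.*

*(i) For all $x\in B$, we have $\operatorname{dist}(x,X)\le Cr(x)^{1/\Lambda}$.*

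*(ii) If $h$ is small and $x\in B$ satisfies the constraints on a grid of mesh $h$, then $\operatorname{dist}(x,X)\le Ch^{1/\Lambda'}$.*

*(iii) For all positive even $m_1,\dots,m_p$, neither exponent can be increased, even for polynomial data on a single interval and uniform grids.*

**Proof.** We prove (i) and (ii) together, assuming $r(x)>0$.

*Step 1. Shifting the constant terms.* We choose $\varepsilon_j>0$ so that the polynomials $P_j=\Pi_j+\varepsilon_j=\sum_kb_{jk}s^k$ satisfy
$$a_{j0}(x)\ge-\varepsilon_j/2,\qquad|b_{jk}|\sigma^k\le CP_j^+(\sigma)\quad\text{for all }k\text{ and all }\sigma>0. \tag{4.2}$$
In case (i), take $\varepsilon_j=2r(x)$ and apply Lemma 2.1(a).

In case (ii), put $S_j(\sigma)=\sum_{k\ge1}|b_{jk}|\sigma^k$. By (2.2), every closed interval of length $h$ contains a point at which $\Pi_j\ge0$. Estimating the derivative, we get
$$\Pi_j(s)\ge-C\frac h\sigma S_j(\sigma)\qquad\text{for }|s|\le\sigma,\ \ \sigma\ge h .$$
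Lemma 2.1(a) gives $S_j(\sigma)\le C\Pi_j^+(\sigma)+C(h/\sigma)S_j(\sigma)$. Hence $S_j(\sigma)\le C\Pi_j^+(\sigma)$ for $\sigma\ge C_1h$, if $C_1$ is large.

Take $\varepsilon_j=C_2S_j(C_1h)$, with $C_2$ so large that $a_{j0}(x)=\Pi_j(0)\ge-\varepsilon_j/2$. Then $S_j(\sigma)\le Cb_{j0}$ for $\sigma\le C_1h$, and (4.2) follows.

In both cases, for $(j,k)\in E$,
$$b_{j0}\ge\varepsilon_j/2,\qquad|a_{jk}(x)|\le|b_{jk}|<\kappa .$$
Let $\tilde N_j$ be the lower convex envelope of the points $(i,\log(\kappa/b_{ji}))$ with $i$ even and $b_{ji}>0$. It decreases on $[0,m_j]$ to the value $0$. Put
$$\mu=\min_j\tilde N_j(m_j-1)>0,\qquad R=\exp(-\mu).$$
Apply (4.2) with $\log\sigma$ equal to a slope of $\tilde N_j$ at $k$. This and convexity give
$$|b_{jk}|\le C\exp(-\tilde N_j(k))\le CR^{m_j-k}. \tag{4.3}$$

*Step 2. A walk along the polygons.* Let $k_j\in[0,m_j]$ be even numbers, with $k_j<m_j$ for at least one $j$. Then
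$$\min_{j:\ k_j<m_j}a_{jk_j}(x)\le C\max_{j,\ k<k_j}|a_{jk}(x)|, \tag{4.4}$$
where an empty maximum is zero. Indeed, let $w$ be the projection of $x$ onto the common null space of the forms on the right. Then $|x-w|$ is at most a constant multiple of that maximum. By Lemma 3.1, the numbers $a_{jk_j}(w)$ with $k_j<m_j$ cannot all be positive.

Place a marker at the vertex $k_j=m_j$ of each polygon. A step moves one marker to the next vertex on its left. Denote the heights of the markers by $u_j=\tilde N_j(k_j)$, and put $\tilde\lambda=\max\{\mu,u_1,\dots,u_p\}$. We stop when a marker reaches $0$ on a polygon with $a_{j0}(x)\le\varepsilon_j$.

We claim that until then some marker $j$ can be moved along an edge of slope $-\tilde d$ with
$$u_j+\tilde d\le\tilde\lambda+C. \tag{4.5}$$
For the first step, take a rightmost edge of slope $-\mu$. Afterwards, the left-hand side of (4.4) is at least $\frac\kappa2\exp(-\tilde\lambda)$. By (4.3) and (4.4), there are $j$ and $k<k_j$ with $\tilde N_j(k)\le\tilde\lambda+C$. Since $u_j+\tilde d=\tilde N_j(k_j-1)\le\tilde N_j(k)$, the claim follows. Thus the walk stops after at most $M/2$ steps.

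Keep only the steps that increase $\tilde\lambda$, together with the last step. They form a schedule, in which $\ell_i$ is the horizontal length of the edge. Let $-\tilde d_i$ be the slope at the $i$-th kept step, and let $\tilde\lambda_i$ be the value of $\tilde\lambda$ after it. Put $\tilde\lambda_{-1}=0$ and $\tilde\lambda_0=\mu$.

Before the $i$-th kept step, the marker $j_i$ has height at least $\tilde\lambda_{\pi(i)}$. Hence (4.5) yields
$$\tilde d_i\le\sum_{\pi(i)<i'<i}(\tilde\lambda_{i'}-\tilde\lambda_{i'-1})+C,\qquad\tilde\lambda_i-\tilde\lambda_{i-1}\le(\ell_i-1)\tilde d_i+C .$$
Comparing with (4.1), we obtain by induction
$$\tilde d_i\le d_i\mu+C,\qquad\tilde\lambda_i-\tilde\lambda_{i-1}\le(\lambda_i-\lambda_{i-1})\mu+C .$$
So the polygon $j$ on which the walk stops satisfies
$$b_{j0}\le2\varepsilon_j,\qquad\tilde N_j(0)\le\Lambda\mu+C,\qquad\tilde N_j(0)-\tilde N_j(1)\le\Lambda'\mu+C. \tag{4.6}$$

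In case (i), the first two inequalities give $R^\Lambda\le Cr(x)$.

In case (ii), the third inequality, convexity and (4.3) give $|b_{jk}|\le Cb_{j0}R^{-k\Lambda'}$. The first inequality then implies
$$1\le C\sum_{k=1}^{m_j}(hR^{-\Lambda'})^k,$$
so that $R^{\Lambda'}\le Ch$.

*Step 3. Proof that $\operatorname{dist}(x,X)\le CR$.* By (4.3), $\varepsilon_j\le CR^{m_j}$ for all $j$. We claim that
$$r(x)\le CR,\qquad g(x,t_j+s)\ge-CR^2s^{m_j-2}\quad\text{for }R\le|s|\le s_0. \tag{4.7}$$
In case (i) this is immediate. In case (ii), the inequality $\kappa h^{m_j}\le C\varepsilon_j$ gives $h\le CR$, and clearly $r(x)\le Ch$. By (4.3), $|\partial_t^2g|\le Cs^{m_j-2}$ within distance $h$ of $t_j+s$. Linear interpolation between grid points now gives (4.7).

Write
$$g(x,t_j+s)=\sum_{k<m_j}a_{jk}(x)s^k+s^{m_j}G_j(x,s),$$
where $G_j$ is smooth. Then
$$CR^2+a_{j,m_j-1}(x)s+s^2G_j(x,s)\ge0,\qquad|s|\le s_0 .$$
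For $|s|\ge R$ this follows from (4.3) and (4.7) after division by $s^{m_j-2}$. For $|s|\le R$, the last two terms are $O(R^2)$. By Lemma 2.2, $G_j(x,s)\ge-CR$.

Let $y$ be the projection of $x$ onto $L$. By (4.3), $|x-y|\le CR$. For $|s|\le s_0$ we have
$$g(y,t_j+s)=s^{m_j}G_j(y,s)\ge-CRs^{m_j},$$
and elsewhere $g(y,t)\ge-CR$. Hence $g(y,t)\ge-C_3Rg(0,t)$ on $T$, and $y/(1+C_3R)\in X$. This proves (i) and (ii).

*Step 4. Sharpness.* Take any schedule and distinct interior points $t_1,\dots,t_p$ of an interval $T$. Let $k_i$ be $m_{j_i}$ minus the total length of the steps $i'\le i$ with $j_{i'}=j_i$. The variables are $x_0,\dots,x_{N-1}$, and we put $x_{-1}=1$ and $x_N=0$.

By Hermite interpolation, there is a polynomial $g$, affine in $x$, such that $g(0,\cdot)=\omega$ and
$$g(x,t_j+s)=\omega_j\Big[\sum_{i:\ j_i=j}\big(x_is^{k_i}+x_{i-1}s^{k_i+\ell_i-1}\big)+\big(1+O(|x|+|s|)\big)s^{m_j}\Big],$$
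where $\omega_j=\omega^{(m_j)}(t_j)/m_j!>0$.

If $x$ is feasible and $x_i=\dots=x_N=0$, then the lowest possible term at $t_{j_i}$ is $x_{i-1}$ times an odd power of $s$. This forces $x_{i-1}=0$. Thus $X=\{0\}$, and the immobility orders are the prescribed ones.

For small $\delta>0$, put $x_0=\delta$ and
$$x_i=(2x_{i-1})^{\ell_i}\,x_{\pi(i)}^{1-\ell_i},\qquad1\le i<N .$$
By (4.1), $x_i\asymp\delta^{\lambda_i}$. Outside small fixed neighborhoods of the points $t_j$ we have $g(x,t)>0$. Inside them,
$$g(x,t_j+s)\ge\omega_j\sum_{i:\ j_i=j}s^{k_i}\Big(\tfrac12x_{\pi(i)}s^{\ell_i}+x_{i-1}s^{\ell_i-1}+\tfrac12x_i\Big).$$
By the weighted inequality of means, the brackets with $i<N$ are nonnegative, and the last one is at least $-C\delta^{\lambda_N}$. So $r(x)\le C\delta^{\lambda_N}$, while $\operatorname{dist}(x,X)\ge\delta$.

Moreover, the last bracket is negative only for $-h<s<0$, where $h=2x_{N-1}/x_{\pi(N)}\asymp\delta^{d_N}$. Hence $x$ satisfies the constraints on the grid $(t_{j_N}+h\mathbb Z)\cap T$. Schedules with $\lambda_N=\Lambda$ and with $d_N=\Lambda'$ now give (iii). ■

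### 4.2 The size of $\Lambda$ and $\Lambda'$

For $p\ge2$, let $\rho_p\in[3,4)$ be the positive root of
$$\rho^{-1}+\dots+\rho^{-(p-1)}=1/3 .$$
Thus $\rho_2=3$, $\rho_3=(3+\sqrt{21})/2$, and $\rho_p\to4$ as $p\to\infty$.

**Proposition 4.1**

*(a) If $p=1$, then $\Lambda=m_1$ and $\Lambda'=1$.*

*(b) In all cases, $m_1\cdots m_p\le\Lambda\le2^{M/2}$ and $2\Lambda'\le\Lambda$.*

*(c) If $p\ge2$, then $\Lambda\le8\rho_p^{M/4}$. If in addition $m_1=\dots=m_p$, then $\Lambda'\ge\rho_p^{M/4-p}$.*

**Proof.** If $p=1$, then $d_1=1$ and $d_i=0$ for $i>1$. This proves (a).

For (b), use the schedule $(1,m_1),\dots,(p,m_p)$ and the inequalities
$$2d_i\le\lambda_i\le\ell_i\lambda_{i-1}\le2^{\ell_i/2}\lambda_{i-1}.$$

For (c), call the *gap* of $j$ the value that $d_i$ would have if the next step were made at $j$. Initially all gaps equal $1$. A step of length $\ell$ at a gap $d$ resets this gap to $0$, and adds $(\ell-1)d$ to the other gaps and to $\lambda$.

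After any step, order the gaps as $y_1\ge\dots\ge y_p=0$. Put $\rho=\rho_p$ and $W=\sum_{i<p}\rho^{-i}y_i$. Then $3W\le y_1\le\rho W$. A further step at $y_1$ changes $W$ to
$$W'=\rho W+(\ell-4)y_1/3 .$$
A step of the same length at $y_a$ gives a value that is smaller by
$$\frac{\ell-1}3(y_1-y_a)-\sum_{i<a}\rho^{-i}(y_i-y_{i+1})\ge0 .$$
For $\ell=2$ we have $W'\le(\rho-2)W\le\rho^{1/2}W$. For even $\ell\ge4$ we have $W'\le\frac{\ell-1}3\rho W\le\rho^{\ell/4}W$, because $\ell-1\le3^{\ell/4}$.

After the first step, $W=\ell_1/3\le\rho^{\ell_1/4}$. Hence, after the $i$-th step,
$$\lambda_i-\lambda_{i-1}\le3W\le3\rho^{(\ell_1+\dots+\ell_i)/4}.$$
Summation gives $\lambda_N\le1+3\rho^{M/4}/(1-3^{-1/2})\le8\rho^{M/4}$.

Now let all $m_j$ equal $m$. The lower bound is trivial for $m=2$. Otherwise, visit the points cyclically, with $N=p\lfloor m/4\rfloor\ge M/4-p/2$ steps of length $4$. Each step uses the largest gap, so $W=\frac43\rho^{i-1}$ after $i$ steps. Therefore $d_N\ge4\rho^{N-2}\ge\rho^{M/4-p}$. ■

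### 4.3 The case of convex polynomial constraint function

**Theorem 4.2** *Let Assumption 2.1 hold, and let each $f(\cdot,t)$ be a convex polynomial of degree at most $D$, where $D\ge2$ is even. Then, on every bounded set,*
$$\operatorname{dist}(x,X)\le C\,r(x)^{D^{-M/2}} .$$
*For all such $D$ and all positive even $m_1,\dots,m_p$, the exponent cannot be increased.*

**Proof.** We use induction on $M$. If $M=0$, then $x/(1+Cr(x))\in X$ by concavity of $g$.

Let $M>0$. No $x$ satisfies $g(x,t_j)>0$ for all $j$, since $\delta x$ would then be a Slater point for small $\delta>0$. By the theorem of the alternative for convex inequalities [11, Theorem 21.1], there are $\alpha_i\ge0$, not all zero, such that $\sum_i\alpha_ig(x,t_i)\le0$ for all $x$.

Write $g(x,t)=g(0,t)+F(x,t)-Q(x,t)$, where $F(\cdot,t)$ is the differential of $g(\cdot,t)$ at $0$. Then $Q\ge0$ is convex in $x$, and $\sum_i\alpha_iF(\cdot,t_i)=0$.

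Fix $j$ with $\alpha_j>0$. Let $x\in B$ and $\varepsilon=r(x)$. The inequalities $F(x,t_i)\ge Q(x,t_i)-\varepsilon$ for all $i$ give
$$|F(x,t_j)|+Q(x,t_j)\le C\varepsilon. \tag{4.8}$$
Write $g(x,t_j+s)=a_{j0}(x)+a_{j1}(x)s+s^2G(x,s)$. Lemma 2.2, applied to $g+\varepsilon$ and to $Q$, yields
$$|\partial_tF(x,t_j)|\le C\sqrt\varepsilon,\qquad G(x,s)\ge-C\sqrt\varepsilon\quad(|s|\le s_0). \tag{4.9}$$

The zero set $Y$ of $Q(\cdot,t_j)$ is convex and algebraic and contains $0$. So it is a linear subspace (compare [4, Theorem 3.4]). By convexity, $Q(\cdot,t_j)$ is invariant under translations by $Y$.

For a unit vector $w\perp Y$, the polynomial $\lambda\mapsto Q(\lambda w,t_j)$ is nonzero, and it is nonnegative and nondecreasing for $\lambda\ge0$. Equivalence of norms on polynomials and compactness give $Q(\lambda w,t_j)\ge\lambda^D/C$ for bounded $\lambda\ge0$. Thus $\operatorname{dist}(x,Y)^D\le CQ(x,t_j)$; see also [17, Proposition 2.3].

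Let $y$ be the projection of $x$ onto the subspace
$$L_1=\{y\in Y:\ F(y,t_j)=\partial_tF(y,t_j)=0\}.$$
By (4.8) and (4.9), $|x-y|\le C\varepsilon^{1/D}$. In particular, $X\subset L_1$.

On $L_1$ we have $a_{j0}=a_{j1}=0$, because $Q\ge0$ forces $\partial_tQ(y,t_j)=0$ there. Hence $g_1=g/(t-t_j)^2$ is smooth on $L_1\times T$, and it is a concave polynomial of degree at most $D$ in the first variable. It defines the same feasible set, with $m_j$ reduced by $2$.

By (4.9) near $t_j$, and by $g(x,t)\ge-\varepsilon$ elsewhere, we have $g_1(y,t)\ge-C\varepsilon^{1/D}$ on $T$. The induction hypothesis, applied to $g_1$ and $y$, proves the bound.

For sharpness, list the $N=M/2$ pairs $(j,k)\in E$ with $k$ even as $(j_i,k_i)$, so that for each $j$ the numbers $k_i$ decrease. With variables $x_0,\dots,x_{N-1}$ and $x_N=0$, put
$$g(x,t)=\omega(t)+\sum_{i=1}^N\frac{\omega(t)}{(t-t_{j_i})^{m_{j_i}-k_i}}\,\big(x_i-x_{i-1}^D\big).$$
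If $x$ is feasible and $x_i=\dots=x_N=0$, the lowest term at $t_{j_i}$ forces $x_{i-1}=0$. So $X=\{0\}$, and the immobility orders are as prescribed. The point $x_i=\delta^{D^i}$, $0\le i<N$, has residual $O(\delta^{D^N})$ and lies at distance at least $\delta$ from $X$. ■

## 5 Conclusion

The immobility orders and the NLP problem of [4] were introduced to test optimality. The results above show that they also govern the accuracy of approximate solutions. For a linear problem, the signs of the equality constraints determine the exact exponents transversal to the feasible set, and the immobility orders determine the worst case, independently of the number of variables.

A single immobile point in a linear problem gives a discretization error $O(h)$, whatever its finite order. Two immobile points of order $q$ can reinforce each other, so that the exponents for both the residual and the mesh are of order $3^{-q/2}$.

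The algorithm of section 3 takes the immobile points and their orders as input. It does not give the exact exponent of $\operatorname{dist}(x,X)$ at relative boundary points of $X$, where we have only the worst-case bound of Theorem 4.1. That case, the exponents of individual nonlinear problems, and index sets of higher dimension are not settled here.
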